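\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\one}{\mathbf 1}

\title{Non-normal Limits of Scrambled Geometric Net Quadrature\\
on Factors of Unequal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Mukherjee \cite{BM} proved a central limit theorem for scrambled
geometric nets on a product of $s$ spaces of a common dimension. We show that
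the common dimension is necessary for the standard digital sequences. Suppose
that the splits satisfy the sphericity condition, and that the integrand has
H\"older continuous mixed gradients, the one of order $s$ not vanishing almost
everywhere. Then for Sobol', Faure and Niederreiter points under nested uniform
scrambling, the estimate is asymptotically normal if and only if all factors have
the same dimension. If $s\ge2$ and one factor has larger dimension than all the
others, normality fails for all digital $(t,m,s)$-nets with fixed $t$. For a
product of affine functions on $s-1$ intervals and a triangle, sampled in base
$s=4^a$, the Kolmogorov distance from the normal law stays above
$1/2-O(s^{-1/4})$ as the sample size grows. We also find the exact order of the
variance, without the eigenvalue condition of \cite{BM}.
\end{abstract}

\section{Introduction}
Integrals in rendering often range over a product of unlike spaces, such as a
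triangle and an interval of time, or two surfaces and a band of wavelengths. The
scrambled geometric nets of Basu and Owen \cite{BO} are defined on products
$\X^{1:s}=\prod_{j=1}^s\X^{(j)}$, where $\X^{(j)}\subset\mathbb R^{d_j}$ has unit
volume and is split recursively into cells of equal volume. They supply $n=b^m$
random points with which to estimate
\[
\mu=\int_{\X^{1:s}}f(\bx)\,d\bx\qquad\text{by}\qquad
\hat\mu=\frac1n\sum_i f(\bx_i).
\]

Although the construction allows different $d_j$, the theory for smooth $f$
assumes $d_1=\dots=d_s=d$. In that case
$\var(\hat\mu)=O(n^{-1-2/d}(\log n)^{s-1})$ by \cite{BO}. Basu and Mukherjee
\cite{BM} matched this bound from below for $(0,m,s)$-nets, under an eigenvalue
condition on the splits. They then extended the central limit theorem of Loh
\cite{Loh} from the cube to $\X^{1:s}$.

One might expect equality of the dimensions to be only a convenience. Our main
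result, Theorem~\ref{th:fail}, shows otherwise. With Sobol', Faure or Niederreiter
points, any inequality among the $d_j$ keeps the standardized error away from the
normal law, for every smooth integrand with a nonzero mixed gradient of order $s$.
This already happens for a quadratic polynomial on a triangular prism.
Theorem~\ref{th:collapse} shows that the departure from normality can be large. The
eigenvalue condition, in contrast, can be removed (Theorem~\ref{th:var}).

The mechanism is as follows. In equal dimensions the variance is shared among
about $\log n$ resolutions of each factor. Otherwise, a factor of less than
maximal dimension contributes mainly through its first few resolutions, however
large $n$ is. Given the permutations that act on these, the error is nearly
normal. Its conditional variance is a quadratic form in their Walsh coefficients.
The arithmetic of the net concentrates that form on so few frequencies that it
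remains random.

Section~\ref{s:main} states the results, and Sections~\ref{s:back} and
\ref{s:multi} fix the notation for nets and multiresolution.
Sections~\ref{s:var}, \ref{s:mix} and \ref{s:fail} prove the three general
theorems. Section~\ref{s:spec} treats two specific domains, and
Section~\ref{s:disc} discusses consequences. The supporting lemmas are proved in
the appendices.

Some related work should be mentioned. Owen \cite{O26} surveys randomized
quasi-Monte Carlo. He and Zhu \cite{HZ} obtain a variance lower bound and
asymptotic normality for a single cube split along the Hilbert curve. Levin
\cite{Lev} proves a central limit theorem for the local discrepancy of digitally
shifted nets. Non-normal errors for smooth integrands are familiar for shifted
lattices \cite{LMT} and linear scrambles \cite{PO}, which use far less randomness
than the nested scramble studied here. We rely on Owen's variance decomposition
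\cite{O97} and its Walsh form \cite[Chapter~13]{DP}. The removal of coarse levels
in Section~\ref{s:mix} follows Loh. The use of partial fractions in
Lemma~\ref{l:few} goes back to Niederreiter \cite{N88} and Tezuka \cite{Tez}.

\section{Main Results}\label{s:main}
The following assumptions are in force throughout. The base $b$ is a prime power,
and $s\ge1$ and $t\ge0$ are fixed. Each $\X^{(j)}$ is a bounded Borel set of unit
volume, with a recursive split that satisfies the sphericity condition. For each
large $m$, the points come from a nested uniform scramble of a digital
$(t,m,s)$-net over $\F_b$. Section~\ref{s:back} defines these terms. Put
\[
d=\max_j d_j,\qquad H=\{j:d_j=d\},\qquad L=\{j:d_j<d\},\qquad r=|H|,
\]
and
\[
\sigma^2=\var(\hat\mu),\qquad W=\frac{\hat\mu-\mu}{\sigma},\qquad
\tau^2=\frac{m^{r-1}}{n^{1+2/d}}.
\]
Limits are taken as $m\to\infty$. The constants $c,C>0$ may depend on $b,s,t$,
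the splits and $f$, and may change between occurrences.

\subsection{Smooth functions}
For $u\subseteq1{:}s$, let $\nabla^uf$ be the array of partial derivatives of $f$
taken once in one component of $x_j$ for each $j\in u$. Let $B$ be the product of
the closed convex hulls of the factors, and write
$\|f\|_\mix=\max_u\sup_B\|\nabla^uf\|$. We use the same notation for functions of
fewer factors.

\begin{definition}
The class $\mathcal G_s$ consists of the real functions $f$ on $B$ such that every
$\nabla^uf$ is H\"older continuous on $B$ and
$\int_{\X^{1:s}}\|\nabla^{1:s}f\|^2>0$.
\end{definition}

For convex factors, $\mathcal G_s$ contains the class $\mathcal F_s$ of \cite{BM},
in which every $\nabla^uf$ must have a nonzero integral.

\subsection{Order of the Variance}
\begin{theorem}\label{th:var}
If $f\in\mathcal G_s$, then $c\tau^2\le\sigma^2\le C\tau^2$ for all large $m$.
\end{theorem}

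\begin{remark}
For $t=0$ the proof does not use the digital structure. No eigenvalue condition is
imposed. In particular the theorem covers every spherical binary split of the
disk, a case that \cite{BM} left open.
\end{remark}

\subsection{Failure of Asymptotic Normality}
Let $V$ be the conditional expectation of $W^2$ given all the permutations that
scramble the coordinates in $L$. Then $\E V=1$, and $V=1$ if $L$ is empty.

\begin{theorem}\label{th:mix}
If $f\in\mathcal G_s$, then $\E|W|^p=O(1)$ for each $p\ge2$, and
\[
\E e^{\mathrm izW}-\E e^{-z^2V/2}\to0\qquad(z\in\mathbb R).
\]
Moreover $\E W^4=3+3\var(V)+o(1)$.
\end{theorem}

It remains to decide whether $V$ concentrates. The sequences of polynomial type in
the next statement are those of Definition~\ref{d:poly}. They include the Sobol',
Faure and Niederreiter sequences.

\begin{theorem}\label{th:fail}
Let $f\in\mathcal G_s$, and suppose that the $d_j$ are not all equal. Assume that
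\begin{enumerate}
\item[(i)] $r=1$, or
\item[(ii)] the nets are the first $b^m$ points of a fixed sequence of polynomial
type.
\end{enumerate}
Then, with $\Phi$ the standard normal distribution function,
\[
\liminf_{m\to\infty}\E W^4>3\qquad\text{and}\qquad
\liminf_{m\to\infty}\ \sup_x|\mathbb P(W\le x)-\Phi(x)|>0 .
\]
\end{theorem}

\begin{corollary}\label{c:iff}
Let $f\in\mathcal G_s$. For Sobol', Faure and Niederreiter points,
$W\to\mathcal N(0,1)$ in distribution if and only if $d_1=\dots=d_s$.
\end{corollary}

\subsection{Size of the Departure}
Let $T^2$ be a triangle of unit area. In base $b=4^a$, split it into $b$ congruent
triangles by $a$ rounds of midpoint subdivision, and split $[0,1]$ into equal
intervals. Fix an affine function $h\ne0$ with mean zero on $T^2$, and consider
\begin{equation}\label{e:example}
\X^{1:s}=[0,1]^{s-1}\times T^2,\qquad
f(\bx)=h(x_s)\prod_{j<s}\Bigl(x_j-\frac12\Bigr).
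\end{equation}
On the prism the effect is small enough to escape a casual simulation.

\begin{proposition}\label{p:prism}
In \eqref{e:example}, let $s=2$ and $b=4$, and use the Hammersley net. Then $W$
converges in distribution to $\sqrt{V_\infty}\,Z$, where $V_\infty$ is given by
\eqref{e:Vinf} and $Z$ is an independent standard normal variable. Also
\[
\E W^4\to3+\frac{18}5\Bigl(\frac1{63}-\frac2{255}+\frac1{1023}\Bigr)=3.0324\ldots
\]
\end{proposition}

With more intervals, almost all of the probability collapses toward zero.

\begin{theorem}\label{th:collapse}
In \eqref{e:example}, let $s=b=4^a$ with $a$ sufficiently large. For every $m\ge s$
and every digital $(0,m,s)$-net over $\F_b$, such as the Faure net,
\[
\E|W|\le5s^{-1/2}\qquad\text{and}\qquad
\sup_x|\mathbb P(W\le x)-\Phi(x)|\ge\tfrac12-6s^{-1/4}.
\]
\end{theorem}

If the triangle is replaced by one more interval, the same nets give
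$W\to\mathcal N(0,1)$ by Theorem~\ref{th:mix}.

\section{Background on Digital Geometric Nets}\label{s:back}
We identify the digits in base $b$ with $\F_b$, and call a finite string of digits
a \emph{node}. A recursive split of $\X^{(j)}$ has one \emph{cell} of level $k$ for
each node of length $k$. These cells have volume $b^{-k}$ and overlap only in null
sets. Each is the union of its $b$ children, and the cell of level $0$ is
$\X^{(j)}$. The \emph{sphericity condition} \cite{BO} asks that every cell of level
$k$ have diameter at most $Cb^{-k/d_j}$.

The nested uniform scramble \cite{O95} attaches an independent uniform permutation
$\pi_{j,I}$ of $\F_b$ to each coordinate $j$ and node $I$. We say that $\pi_{j,I}$
has \emph{depth} $k$ if $I$ has length $k-1$. In coordinate $j$, the $k$th digit of
$a\in\F_b^{\mathbb N}$ is replaced by $\pi_{j,a_1\dots a_{k-1}}(a_k)$. The cells
named by the new digits shrink to a point $\phi_j(a)$, which is uniform on
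$\X^{(j)}$. For every fixed $a^0\in\F_b^{\mathbb N}$,
\begin{equation}\label{e:shift}
\text{the random maps $\phi_j(\,\cdot+a^0)$ and $\phi_j$ have the same law.}
\end{equation}

A \emph{digital net} is given by matrices $C_1,\dots,C_s$ over $\F_b$ with $m$
columns and rows indexed by $k\ge1$. Its points are $\ba_i=(C_1i,\dots,C_si)$ for
$i\in\F_b^m$, counted with multiplicity, and $\bx_i=\phi(\ba_i)$ componentwise. A
\emph{box} of level $\lambda=(l_1,\dots,l_s)$ prescribes the first $l_j$ digits in
each coordinate $j$. Write $|\lambda|=\sum_jl_j$. The points form a $(t,m,s)$-net if
each box with $|\lambda|\le m-t$ contains $b^{m-|\lambda|}$ of them. Any box then
contains at most $\max(b^t,b^{m-|\lambda|})$ points. A digital sequence has
matrices with infinitely many columns, of which the first $m$ give its first $b^m$
points.

\begin{definition}\label{d:poly}
Write row $k$ of $C_j$ as the Laurent series
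$\rho_{j,k}=\sum_{q\ge1}(C_j)_{kq}z^{-q}$. A digital sequence is of
\emph{polynomial type} if the rows of each $C_j$ are linearly independent, and
there are pairwise coprime $p_1,\dots,p_s\in\F_b[z]$, of degrees $e_j\ge1$, such
that $p_j^{\lceil k/e_j\rceil}\rho_{j,k}\in\F_b[z]$ for all $j$ and $k$.
\end{definition}

The generalized Niederreiter sequences have this form by construction. They contain
the Sobol', Faure and Niederreiter sequences, and give $(t,m,s)$-nets with
$t=\sum_j(e_j-1)$; see \cite{Tez} and \cite[Section~8.1]{DP}.

\section{Multiresolution and Walsh coefficients}\label{s:multi}
\subsection{Multiresolution}
Let $E_{j,k}$ average the $j$th variable over cells of level $k$. Put
$\Delta_{j,0}=E_{j,0}$, and $\Delta_{j,k}=E_{j,k}-E_{j,k-1}$ for $k\ge1$. For
$\kappa=(k_1,\dots,k_s)\in\mathbb N_0^s$, let $\Delta_\kappa=\prod_j\Delta_{j,k_j}$
and
\[
\nu_\kappa=\Delta_\kappa f,\qquad \sigma_\kappa^2=\int\nu_\kappa^2,\qquad
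X_\kappa=\frac1n\sum_i\nu_\kappa(\bx_i).
\]
Our levels exceed those of \cite{BM} by one, and $k_j=0$ means that $j$ is absent
from the ANOVA term. Inequalities between vectors, strict or not, are meant in every
coordinate. The net property gives $X_\kappa=0$ for $0<|\kappa|\le m-t$, so
$\hat\mu-\mu=\sum_{|\kappa|>m-t}X_\kappa$.

Group the points in $X_\kappa$ according to the nodes $R_j$ formed by their first
$k_j-1$ digits, for those $j$ with $k_j\ge1$. The sum over one group has the
following property.
\begin{quote}
(P) In coordinate $j$ it depends only on the permutations at $R_j$ and at the
prefixes of $R_j$. Averaging it over $\pi_{j,R_j}$ alone gives zero.
\end{quote}

\subsection{Variance and gain coefficients}
By (P), the $X_\kappa$ are uncorrelated. Owen's formula \cite{O97,BO} is
\begin{equation}\label{e:gain}
\E X_\kappa^2=\frac{\Gamma_\kappa\sigma_\kappa^2}n,\qquad
\Gamma_\kappa=\frac1n\sum_{i,i'}\ \prod_{j:k_j\ge1}\Upsilon_{i,i',j}.
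\end{equation}
Here $\Upsilon_{i,i',j}$ is $1$ if the $j$th coordinates of $\ba_i$ and $\ba_{i'}$
share their first $k_j$ digits. It is $-1/(b-1)$ if they first differ at digit
$k_j$, and $0$ otherwise. For $|\kappa|>m-t$, each group has at most $b^{t+s}$
points, and so $\Gamma_\kappa\le b^{t+s}$.

\subsection{Walsh coefficients}
A \emph{frequency} $\xi_j$ is a finitely supported sequence in $\F_b$. Its level is
the position of its last nonzero entry, or $0$ if $\xi_j=0$. There are
$J_k=(b-1)b^{k-1}$ frequencies of level $k\ge1$. Put $J_0=1$ and
$J_\kappa=\prod_jJ_{k_j}$. The level of $\xi=(\xi_1,\dots,\xi_s)$ is the vector of
the levels of its components. Fix a nontrivial additive character $\psi$ of $\F_b$,
and define
\[
\chi_\xi(\ba)=\psi(\xi\cdot\ba),\qquad
\hat g(\xi)=\int g(\phi(\ba))\overline{\chi_\xi(\ba)}\,d\ba,
\]
where the integral is over independent uniform digits. Thus $\hat g(\xi)$ is random.
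The dual net is $\D=\{\xi:\xi\cdot\ba_i=0\text{ for all }i\}$, and its nonzero
members have levels with $|\kappa|>m-t$. Since $\nu_\kappa\circ\phi$ is a linear
combination of the $\chi_\xi$ of level $\kappa$,
\begin{equation}\label{e:dual}
X_\kappa=\sum_{\xi\in\D\text{ of level }\kappa}\hat\nu_\kappa(\xi).
\end{equation}
By \eqref{e:shift}, coefficients at distinct frequencies are orthogonal, even when
they belong to different functions.

Now let $g=\Delta_{j,k}g$ be a function on a single factor, possibly Hilbert space
valued, and let $\xi_j$ have level $k\ge1$. Then
\begin{equation}\label{e:coef}
\hat g(\xi_j)=b^{-k}\sum_{I\in\F_b^{k-1}}\ \sum_{y\in\F_b}
g_{I,\pi_{j,I}(y)}\,\overline{\chi_{\xi_j}(I,y)},
\end{equation}
where $g_{I,y}$ is the value of $g$ on child $y$ of the cell to which $I$ is sent.
Given the permutations of depth less than $k$, the inner sums are independent and
centered, with mean squares $\frac b{b-1}\sum_y\|g_{I,y}\|^2$. Hence
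\begin{equation}\label{e:coefvar}
\E\bigl(\|\hat g(\xi_j)\|^2\bigm|\text{permutations of depth}<k\bigr)
=\|g\|_2^2/J_k .
\end{equation}
Applying this in each coordinate gives
$\E|\hat\nu_\kappa(\xi)|^2=\sigma_\kappa^2/J_\kappa$ for $\xi$ of level $\kappa$.

\section{Proof of Theorem \ref{th:var}}\label{s:var}
\subsection{Supporting Lemmas}
The three lemmas below are proved in Appendix~\ref{a:var}. Put
$\delta_\kappa=\prod_jb^{-k_j/d_j}$. Part (b) of the first lemma replaces the
eigenvalue condition. A single level may carry no variance, but a window of bounded
length cannot.

\begin{lemma}\label{l:size}
(a) If $g$ has continuous mixed gradients on $B$, then
$\|\Delta_\kappa g\|_\infty\le C\delta_\kappa\|g\|_\mix$.

(b) There is an integer $D\ge1$ such that
$\sum_{\lambda<\kappa\le\lambda+D\one}\sigma_\kappa^2\ge c\delta_\lambda^2$ for all
$\lambda\ge D\one$.
\end{lemma}

\begin{lemma}\label{l:mom}
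If $p\ge2$ and $K$ is any set of indices with $|\kappa|>m-t$, then
\[
\Bigl\|\sum_{\kappa\in K}X_\kappa\Bigr\|_p^2\le\frac{C_p}n\sum_{\kappa\in K}\delta_\kappa^2 .
\]
\end{lemma}

\begin{lemma}\label{l:window}
Let $M=b^tD$. If $|\lambda|=m-t$ and $\lambda\ge D\one$, then
\[
\sum_{\lambda<\kappa\le\lambda+M\one}\E X_\kappa^2\ge c\delta_\lambda^2/n .
\]
\end{lemma}

\subsection{Completing the Proof}
For $j\in L$, put $\gamma_j=b^{2/d-2/d_j}<1$, so that
$\delta_\kappa^2=b^{-2|\kappa|/d}\prod_{j\in L}\gamma_j^{k_j}$. Fix $\kappa_L$ and
an integer $q>-t$. At most $(m+q+1)^{r-1}$ choices of $\kappa_H$ give
$|\kappa|=m+q$. Therefore
\begin{equation}\label{e:sum}
\frac1n\sum_{\kappa_H:\,|\kappa|=m+q}\delta_\kappa^2
\le C\tau^2(1+|q|)^{r-1}b^{-2q/d}\prod_{j\in L}\gamma_j^{k_j}.
\end{equation}
The right side is summable over $q$ and $\kappa_L$, so Lemma~\ref{l:mom} gives
\begin{equation}\label{e:Lp}
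\|\hat\mu-\mu\|_p\le C_p\tau\qquad(p\ge2).
\end{equation}
For the lower bound, sum the inequality of Lemma~\ref{l:window} over the admissible
$\lambda$ with $l_j=D$ for all $j\in L$. There are at least $cm^{r-1}$ of them, and
each has $\delta_\lambda^2\ge cn^{-2/d}$. No $\kappa$ is counted more than $M^s$
times. Hence $\sigma^2\ge c\tau^2$. \qed

\section{Martingales and Proof of Theorem \ref{th:mix}}\label{s:mix}
The moments of $W$ are bounded by \eqref{e:Lp} and Theorem~\ref{th:var}, and those
of $V$ by Jensen's inequality. Suppose the claim about characteristic functions is
proved. Along any subsequence on which $V$ converges in distribution, $W$ then
converges to the corresponding normal mixture, with all its moments. This gives the
formula for $\E W^4$. It remains to prove that claim.

\subsection{Truncation}
For an integer $N\ge1$, let $\Lambda$ be the set of $\lambda=(l_j)_{j\in H}$ with
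$\bigl||\lambda|-m\bigr|\le N$ and $\min_jl_j\ge\sqrt m$. Define
\[
\zeta_\lambda=\frac1\sigma\sum_{\kappa_H=\lambda,\ \kappa_L\le N\one}X_\kappa,
\qquad W_N=\sum_{\lambda\in\Lambda}\zeta_\lambda .
\]
The condition $\min_jl_j\ge\sqrt m$ removes $o(m^{r-1})$ indices $\kappa$, each with
$\delta_\kappa^2\le C_Nn^{-2/d}$. Every other omitted $\kappa$ with $|\kappa|>m-t$
has $|\kappa_L|>N-t$ or $|\kappa|>m+N$. By Lemma~\ref{l:mom} and \eqref{e:sum},
\[
\lim_{N\to\infty}\limsup_{m\to\infty}\|W-W_N\|_2=0 .
\]
The same then holds for $\E|W^2-W_N^2|$.

For fixed $N$, the variable $W_N$ involves a fixed finite set of the permutations in
the coordinates $L$. Fix their values, and write $\E'$ for expectation over the
coordinates $H$. It suffices to show that, for each of the finitely many choices,
\begin{equation}\label{e:goal}
\E'e^{\mathrm izW_N}-\exp(-z^2\E'W_N^2/2)\to0 .
\end{equation}
In the rest of this section, constants may depend on $N$, and norms refer to $\E'$.
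Grouping the points by their nodes $R=(R_j)_{j\in H}$ of lengths $l_j-1$ gives
\begin{equation}\label{e:ZR}
\zeta_\lambda=\sum_RZ_R,\qquad |Z_R|\le Cn^{-1/2}m^{-(r-1)/2}.
\end{equation}
There are $O(n)$ terms, and each has property (P) for $j\in H$. Inequality
\eqref{e:burk} of Appendix~\ref{a:var}, applied in these coordinates, yields
\begin{equation}\label{e:zeta4}
\Bigl\|\sum_{\lambda\in\Lambda'}\zeta_\lambda\Bigr\|_4^2\le C|\Lambda'|m^{1-r}
\qquad(\Lambda'\subseteq\Lambda).
\end{equation}
Linearity of the net enters through the following lemma, proved in
Appendix~\ref{a:rest}.

\begin{lemma}\label{l:homog}
Let $\lambda\in\Lambda$, and let $0\le\lambda^0<\lambda$ satisfy
$|\lambda^0|\le m-t-sN$. Given the permutations of depth at most $l_j^0$ in each
coordinate $j\in H$, the conditional expectation of $\zeta_\lambda^2$ is
$\E'\zeta_\lambda^2$.
\end{lemma}

Put $N'=(s+1)N+t$.

\subsection{The case $r=1$}
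Condition on the permutations of depth at most $m-N'$ in the one coordinate of $H$.
Then $W_N$ is a sum of independent centered variables, one for each node of length
$m-N'$. Each is bounded by $Cn^{-1/2}$. By Lemma~\ref{l:homog} and (P), their
variances add up to $\E'W_N^2=O(1)$. The Lindeberg theorem gives \eqref{e:goal}.

\subsection{The case $r\ge2$}
Fix $j_0\in H$, and put $Y_k=\sum_{\lambda:\,l_{j_0}=k}\zeta_\lambda$. These are
martingale differences if we first reveal the other coordinates and then reveal
coordinate $j_0$ one depth at a time. By \eqref{e:zeta4}, $\sum_k\E'Y_k^4=O(1/m)$.

We use McLeish's theorem \cite{McL}: if a martingale difference array has
$\max_k|Y_k|\to0$ in $L^2$ and $\sum_kY_k^2\to v>0$ in probability, then
$\sum_kY_k\to\mathcal N(0,v)$ in distribution. Pass to subsequences on which
$\E'W_N^2$ converges, noting that \eqref{e:goal} is trivial if the limit is zero. It
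is then enough to prove $\sum_kY_k^2-\E'W_N^2\to0$ in $L^2$. This difference is
$S_1+S_2$, where
\[
S_1=\sum_\lambda(\zeta_\lambda^2-\E'\zeta_\lambda^2),\qquad
S_2=\sum_{\lambda\ne\lambda',\ l_{j_0}=l'_{j_0}}\zeta_\lambda\zeta_{\lambda'} .
\]

Let $\mathcal E_{j,k}$ integrate out the permutations of depth greater than $k$ in
coordinate $j$. Lemma~\ref{l:homog}, with $\lambda^0=\lambda-N'\one$, gives the
telescoping sum
\[
\zeta_\lambda^2-\E'\zeta_\lambda^2=\sum_{j\in H}\eta_{\lambda,j},\qquad
\eta_{\lambda,j}=(1-\mathcal E_{j,l_j-N'})
\prod_{j'\in H,\ j'<j}\mathcal E_{j',l_{j'}-N'}\,\zeta_\lambda^2 .
\]
We have $\|\eta_{\lambda,j}\|_2\le Cm^{1-r}$. Also $\eta_{\lambda,j}$ and
$\eta_{\lambda',j}$ are orthogonal when $|l_j-l_j'|\ge N'$. Only $O(m^{2r-3})$ pairs
remain, so $\E'S_1^2=O(1/m)$.

Next, $\E'S_2^2$ is a sum of terms $\E'\prod_{a=1}^4\zeta_{\lambda^a}$, which we
expand by \eqref{e:ZR}. By (P), the product $\prod_aZ_{R^a}$ has mean zero unless,
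for every $j$, each of the four nodes $R_j^a$ equals or is a prefix of another. For
each $j$ this leaves two possibilities. Put $\bar l_j=\frac12\sum_al_j^a$.
\begin{itemize}
\item The nodes form two equal pairs. There are at most $3b^{\bar l_j}$ such choices.
\item All the nodes are prefixes of the longest, which occurs at least twice. There
are at most $b^{\max_al_j^a}\le b^{\bar l_j-\sqrt m}$ such choices.
\end{itemize}
Since $\prod_jb^{\bar l_j}\le Cn^2$, every term is $O(m^{2-2r})$. It is
$O(b^{-\sqrt m})$ unless the four levels form two equal pairs in every coordinate.
Terms that are not paired in this way contribute $o(1)$ in total.

We count the paired quadruples. In coordinate $j_0$ the pairing is $\{1,2\},\{3,4\}$.
In some coordinate $j_1$ we have $l^1_{j_1}\ne l^2_{j_1}$, so the pairing there is
different. There are $O(1)$ choices for $j_1$, the pairings and the four sums
$|\lambda^a|$. There are $O(m^{2r-4})$ choices for the levels outside $\{j_0,j_1\}$,
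and $O(m)$ for $l^1_{j_0}=l^2_{j_0}$. Now $|\lambda^1|$ and $|\lambda^2|$ determine
all levels in coordinate $j_1$, and $|\lambda^3|$ determines
$l^3_{j_0}=l^4_{j_0}$. So there are $O(m^{2r-3})$ paired quadruples, and
$\E'S_2^2\to0$. \qed

\section{Proof of Theorem \ref{th:fail}}\label{s:fail}
We show that $\liminf\var(V)>0$. By Theorem~\ref{th:mix} this gives
$\liminf\E W^4>3$. Since the higher moments are bounded, no subsequence of $W$ can
then converge to $\mathcal N(0,1)$, which gives the second assertion.

Number the factors so that $1\in L$. Write $\gamma=\gamma_1$, $\kappa=(k_1,\kappa')$
and $\xi=(\xi_1,\xi')$. In this section constants depend neither on $m$ nor on the
levels $k$ and $l$.

\subsection{Supporting Lemmas}
With $M$ as in Lemma~\ref{l:window}, define
\[
K_k=\{\kappa:\ k_1=k,\quad m-t<|\kappa|\le m+sM,\quad
k_j\le2M\text{ for }j\in L\setminus\{1\}\}.
\]
There are exponentially many frequencies $\xi_1$ of level $k$. The first lemma says
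that only polynomially many are active on $K_k$. The second says that the scramble
can move a polynomial fraction of the variance at level $k$ onto any one of them.
Both are proved in Appendix~\ref{a:rest}.

\begin{lemma}\label{l:few}
Assume (i) or (ii), and let $1\le k\le m-t$. As $\xi$ ranges over the members of $\D$
with level in $K_k$, the component $\xi_1$ takes at most $Ck^{s-1}$ values.
\end{lemma}

\begin{lemma}\label{l:align}
For every $A>0$ there are $A'$ and $k_0$ with the following property. Let
$\|\cdot\|_*$ be a Hilbert seminorm on functions of $(x_2,\dots,x_s)$ with
$\|g\|_*\le A\|g\|_\mix$. Let $k\ge k_0$, put
$F(x_1)=b^{k/d_1}\Delta_{1,k}f(x_1,\cdot)$, and suppose that
$\int\|F(x_1)\|_*^2\,dx_1\ge k^{-s}$. Then for each $\xi_1$ of level $k$, some choice
of the permutations of depth at most $k$ in coordinate $1$ gives
$\|\hat F(\xi_1)\|_*\ge k^{-A'}$.
\end{lemma}

\subsection{Completing the Proof}
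\emph{Step 1: reduction to one level.}
Let $\mathcal S$ be generated by the permutations in coordinate $1$. Then
$\var(V)\ge\var(\E(W^2\mid\mathcal S))$. Obtain $W^*$ from $W$ by dropping the terms
with $k_1>m-t$. By Lemma~\ref{l:mom} and \eqref{e:sum}, $\|W-W^*\|_4\to0$.

For $\xi_1$ of level $k_1$, let $G_\kappa(\xi_1)\in L^2(\X^{2:s})$ be the Walsh
coefficient of $\nu_\kappa$ in its first variable alone. Put
\[
w_\kappa(\xi_1)=\frac{\#\{\xi'\text{ of level }\kappa':(\xi_1,\xi')\in\D\}}{J_{\kappa'}} .
\]
Two members of $\D$ with $k_1\le m-t$ and the same $\xi'$ coincide, because their
difference lies in $\D$ and has total level at most $m-t$. So, given $\mathcal S$, the
terms of \eqref{e:dual} that occur in $W^*$ are orthogonal. By \eqref{e:coefvar} in
coordinates $2,\dots,s$,
\begin{equation}\label{e:U}
\E\bigl((W^*)^2\mid\mathcal S\bigr)=\frac1{\sigma^2}\sum_{k=0}^{m-t}U_k,\qquad
U_k=\sum_{\kappa\ne0,\ k_1=k}\ \sum_{\xi_1\text{ of level }k}
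w_\kappa(\xi_1)\|G_\kappa(\xi_1)\|_2^2 .
\end{equation}
The variable $U_k$ depends only on permutations of depth at most $k$. By
\eqref{e:coefvar} in coordinate $1$, its conditional mean given those of smaller depth
is nonrandom. The $U_k$ are therefore uncorrelated, and
\begin{equation}\label{e:reduce}
\var(V)\ge\sigma^{-4}\max_{k\le m-t}\var(U_k)-o(1).
\end{equation}
Comparison with \eqref{e:gain} shows that
$\sum_{\xi_1}w_\kappa(\xi_1)/J_{k_1}=\Gamma_\kappa/n\le C/n$. By \eqref{e:sum},
\begin{equation}\label{e:meanU}
\E U_k\le C\gamma^k\tau^2 .
\end{equation}

\emph{Step 2: choice of a level and a frequency.}
Fix $l\ge D$, to be chosen below, and let $m$ be large in terms of $l$. Sum the
inequality of Lemma~\ref{l:window} over the admissible $\lambda$ with $l_1=l$ and
$l_j=D$ for $j\in L\setminus\{1\}$. There are at least $cm^{r-1}$ of them, each with
$\delta_\lambda^2\ge c\gamma^ln^{-2/d}$. Hence some $k\in\{l+1,\dots,l+M\}$, possibly
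depending on $m$, satisfies
\[
\sum_{\kappa\in K_k}\sum_{\xi_1}\frac{w_\kappa(\xi_1)\sigma_\kappa^2}{J_k}
=\sum_{\kappa\in K_k}\E X_\kappa^2\ge c\gamma^k\tau^2 .
\]
By Lemma~\ref{l:few}, a single $\xi_1$ contributes at least $ck^{1-s}\gamma^k\tau^2$
to this sum. Fix that $\xi_1$.

\emph{Step 3: a large value of $U_k$.}
Define
\[
\|g\|_*^2=\frac{b^{-2k/d_1}}{\gamma^k\tau^2J_k}
\sum_{\kappa\in K_k}w_\kappa(\xi_1)\|\Delta_{\kappa'}g\|_2^2 .
\]
By Lemma~\ref{l:size}(a), the bound $w_\kappa(\xi_1)/J_k\le C/n$ and \eqref{e:sum},
\[
\|g\|_*^2\le\frac{C\|g\|_\mix^2}{\gamma^k\tau^2n}\sum_{\kappa\in K_k}\delta_\kappa^2
\le C\|g\|_\mix^2 .
\]
For the function $F$ of Lemma~\ref{l:align}, Step 2 gives
$\int\|F\|_*^2\ge ck^{1-s}$. This is at least $k^{-s}$ if $l$ is large. All terms of
$U_k$ are nonnegative, so the permutations supplied by that lemma give
\[
U_k\ge\gamma^k\tau^2J_k\|\hat F(\xi_1)\|_*^2\ge b^{k-1}k^{-2A'}\gamma^k\tau^2 .
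\]
Now fix $l$ so large that, for all $k>l$, the factor $b^{k-1}k^{-2A'}$ exceeds the
constant in \eqref{e:meanU} by at least one. Any given choice of the permutations of
depth at most $k$ has probability at least $(b!)^{-b^k}$. Thus, for all large $m$,
\[
\var(U_k)\ge(b!)^{-b^{l+M}}\gamma^{2(l+M)}\tau^4 .
\]
Since $l$ is fixed and $\sigma\le C\tau$, \eqref{e:reduce} gives
$\liminf\var(V)>0$. \qed

\section{Specific domains}\label{s:spec}
In \eqref{e:example}, a cell of level $k$ of the triangle is a translate of
$\pm b^{-k/2}T^2$. Hence $\|h-E_{s,k}h\|_2^2=b^{-k}\|h\|_2^2$. For the interval the
corresponding factor is $b^{-2k}$. It follows that $\nu_\kappa=0$ unless
$\kappa\ge\one$, and that for such $\kappa$
\begin{equation}\label{e:exsig}
\sigma_\kappa^2=c_0\,b^{-2|\kappa_L|-k_s}=c_0\,b^{-|\kappa_L|-|\kappa|},
\end{equation}
where $c_0>0$ does not depend on $\kappa$. As $b$ is even, the $\chi_\xi$ take the
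values $\pm1$.

\subsection{Proof of Proposition \ref{p:prism}}
The Hammersley points have digits $(i_1,\dots,i_m,0,\dots)$ and
$(i_m,\dots,i_1,0,\dots)$. Let $\xi_1$ have level $k$, with $1\le k\le m$, and first
nonzero entry in position $l$. The $\xi_2$ with $(\xi_1,\xi_2)\in\D$ consist of one
frequency of level $m+1-l$ and a fraction $4^{-m}$ of those of each level above $m$.
So
\[
\sum_{k_2}w_{(k,k_2)}(\xi_1)4^{-k_2}=4^{-2m}(4^{2l-1}+1)/3 .
\]
Let $P_{k,l}$ be the fraction of the sum of squared level $k$ coefficients of
$x_1-\frac12$ that comes from frequencies whose first $l-1$ entries vanish. Summation
by parts shows that the variable $U_k$ in \eqref{e:U} is a multiple, independent of
$k$, of
\begin{equation}\label{e:Uprism}
16^{-k}\Bigl(5+15\sum_{l=2}^k4^{2l-3}P_{k,l}\Bigr).
\end{equation}

Let $u_I$ be the vector $(-3,-1,1,3)/\sqrt{20}$ permuted by $\pi_{1,I}$. For
$I,I'\in\F_4^{k-1}$, let $q=q(I,I')$ be the last position at which they differ, with
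$q=0$ if $I=I'$. Projecting onto the frequencies counted in $P_{k,l}$ averages out the
first $l-1$ digits. Hence
$P_{k,l}=4^{2-k-l}\sum_{q(I,I')<l}\langle u_I,u_{I'}\rangle$, and \eqref{e:Uprism}
equals
\[
5\cdot16^{-k}\Bigl(4^{k-1}+\sum_{I\ne I'}(1-4^{q-k})\langle u_I,u_{I'}\rangle\Bigr).
\]
The means of these expressions sum to $5/12$ over $k\ge1$. By \eqref{e:U}, $V$
converges in $L^1$ to
\begin{equation}\label{e:Vinf}
V_\infty=1+12\sum_{k\ge2}16^{-k}\sum_{I\ne I'\in\F_4^{k-1}}
\bigl(1-4^{q(I,I')-k}\bigr)\langle u_I,u_{I'}\rangle .
\end{equation}
Inner products for distinct unordered pairs are uncorrelated, and each has variance
$1/3$. For $1\le q<k$ there are $3\cdot4^{k+q-2}$ ordered pairs. Putting $i=k-q$, we
get
\[
\var(V_\infty)=18\sum_{k\ge2}16^{-k}\sum_{i=1}^{k-1}4^{-i}(1-4^{-i})^2
=\frac65\Bigl(\frac1{63}-\frac2{255}+\frac1{1023}\Bigr).
\]
Theorem~\ref{th:mix} finishes the proof. \qed

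\subsection{Proof of Theorem \ref{th:collapse}}
Let $g(x)=x-\frac12$ and $\theta=\sqrt3/2$. We first show that, for large $b$ and
every $\xi_j\ne0$,
\begin{equation}\label{e:theta}
\E|\hat g(\xi_j)|\le\theta\,\|\hat g(\xi_j)\|_2 .
\end{equation}
At level $1$, \eqref{e:coef} is a multiple of the centered Wilcoxon statistic for two
samples of size $b/2$. This is asymptotically normal as $b\to\infty$ \cite{MW}, so the
ratio of the two norms tends to $\sqrt{2/\pi}<\theta$. At higher levels,
\eqref{e:coef} is a sum of an even number of independent, identically distributed
symmetric terms. It is thus a multiple of $Y+Y'$, where $Y$ and $Y'$ are independent
copies of a symmetric variable with $\E Y^2=1$. With $\alpha=\E|Y|$,
\[
\E|Y+Y'|=\alpha+\tfrac12\E\bigl||Y|-|Y'|\bigr|
\le\alpha+\sqrt{(1-\alpha^2)/2}\le\sqrt{3/2}=\theta\|Y+Y'\|_2 .
\]
This proves \eqref{e:theta}.

Let $\kappa\ge\one$ and $|\kappa|>m$. Since $t=0$, exactly $b^{|\kappa|-m}$ members of
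$\D$ have level at most $\kappa$. So $\Gamma_\kappa\le(b/(b-1))^s\le4$. If
$|\kappa|=m+1$, then exactly $b-1$ have level $\kappa$, and
$\Gamma_\kappa=(b/(b-1))^{s-1}\ge1$.

We bound $\sigma^2$ from below by the single term with $\kappa=(1,\dots,1,m+2-s)$. By
\eqref{e:exsig},
\[
\frac1{\sigma^2}\sum_{|\kappa|\ge m+2}\E X_\kappa^2
\le\frac4b\Bigl(1-\frac1b\Bigr)^{-s}\le\frac{16}b,\qquad
\frac1\sigma\sum_{|\kappa|=m+1}\|X_\kappa\|_2\le(1-b^{-1/2})^{1-s}.
\]
For $|\kappa|=m+1$, \eqref{e:dual} writes $X_\kappa$ as a sum of $b-1$ orthogonal terms
of equal variance. Each is a product of $s$ independent coefficients, of which $s-1$
satisfy \eqref{e:theta}. So $\E|X_\kappa|\le\sqrt b\,\theta^{s-1}\|X_\kappa\|_2$, and
\[
\E|W|\le\frac4{\sqrt b}+\sqrt b\Bigl(\frac\theta{1-b^{-1/2}}\Bigr)^{s-1}\le\frac5{\sqrt s}
\]
when $s=b$ is large. At $x=s^{-1/4}$, Markov's inequality gives
$\mathbb P(W\le x)\ge1-5x$, while $\Phi(x)\le\frac12+x$. \qed

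\section{Discussion}\label{s:disc}
Under the hypotheses of Theorem~\ref{th:fail}, every subsequential limit of $V$
exceeds $1$ with positive probability. The corresponding limit of $W$ has heavier
tails than the standard normal law. The interval $\hat\mu\pm z_{\alpha/2}\sigma$
therefore undercovers in that limit for all sufficiently small $\alpha$, even if
$\sigma$ is known. This concerns a single scramble. An average of many independent
scrambles still obeys the ordinary central limit theorem.

Normality can be recovered at a price. On the prism, replace the interval by a
spherically split square whose second coordinate is unused. The dimensions are then
equal, so $W$ is asymptotically normal. By Theorem~\ref{th:var}, the variance rises
from order $n^{-2}$ to order $n^{-2}\log n$.

We have not decided whether normality can hold in unequal dimensions for nets that
are not digital, or for digital nets not of polynomial type when $2\le r<s$. In the
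latter case Theorem~\ref{th:mix} still applies, and Lemma~\ref{l:few} is the only
step of our argument that is unavailable.

\appendix
\section{Supporting Lemmas for Theorem \ref{th:var}}\label{a:var}
\begin{proof}[Proof of Lemma \ref{l:size}]
(a) For $k\ge1$, the value of $\Delta_{j,k}g$ is an average of differences of $g$ in
its $j$th variable, taken between two points of one cell of level $k-1$. So
$\Delta_\kappa g$ is an average of mixed differences in the variables
$u=\{j:k_j\ge1\}$. Writing each as an integral of $\nabla^ug$ along segments, and
using sphericity, gives the bound.

(b) By orthogonality,
$\sum_{\kappa>\lambda}\sigma_\kappa^2=\|\prod_j(1-E_{j,l_j})f\|_2^2$. Let
$Q=\prod_jQ_j$ be a product of cells of level $\lambda$, with centroid $\bar\bx$. For
$\bx\in Q$, the same integral representation gives
\[
\prod_j(1-E_{j,l_j})f(\bx)
=\Bigl\langle\nabla^{1:s}f(\bar\bx),\bigotimes_j(x_j-\bar x_j)\Bigr\rangle
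+o(\delta_\lambda),
\]
uniformly as $\min_jl_j\to\infty$. By sphericity, a slab of width
$\varepsilon b^{-l_j/d_j}$ meets $Q_j$ in volume at most $C\varepsilon b^{-l_j}$. For a
small fixed $\varepsilon$, this is at most half the volume of $Q_j$. The covariance
matrix of the uniform law on $Q_j$ is therefore at least $cb^{-2l_j/d_j}$ times the
identity. Taking tensor products, the main term above has mean square at least
$c\delta_\lambda^2\|\nabla^{1:s}f(\bar\bx)\|^2$ on $Q$.

Summing over $Q$ and using $f\in\mathcal G_s$, we find $c_1>0$ such that
$\sum_{\kappa>\lambda}\sigma_\kappa^2\ge c_1\delta_\lambda^2$ whenever $\min_jl_j$ is
large. By (a), the terms with some $k_j>l_j+D$ add up to at most
$Cb^{-2D/d}\delta_\lambda^2$. Take $D$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:mom}]
Let a martingale have initial value $Y_0$ and differences $Y_1,Y_2,\dots$. For $p\ge2$,
Burkholder's inequality \cite{Bur} and Minkowski's inequality give
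\begin{equation}\label{e:burk}
\Bigl\|\sum_iY_i\Bigr\|_p^2\le C_p\Bigl\|\sum_iY_i^2\Bigr\|_{p/2}
\le C_p\sum_i\|Y_i\|_p^2 .
\end{equation}
We may assume that $K$ is finite. Write each $X_\kappa$ as the sum of its group sums
$Z_{\kappa,R}$. Reveal all coordinates except $j$, and then reveal the permutations of
coordinate $j$ one at a time, in order of depth. By (P), collecting any family of group
sums according to $R_j$ gives martingale differences. The terms with $k_j=0$ form the
initial value. Applying \eqref{e:burk} in each coordinate in turn gives
\[
\Bigl\|\sum_{\kappa\in K}X_\kappa\Bigr\|_p^2\le C_p^s\sum_{\kappa,R}\|Z_{\kappa,R}\|_p^2 .
\]
For each $\kappa$ there are at most $n$ nonempty groups. By Lemma~\ref{l:size}(a), each
has $|Z_{\kappa,R}|\le Cb^{t+s}\delta_\kappa/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:window}]
The box of level $\lambda$ at the origin contains $b^t$ points of the net, one of which
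is zero. Two points in a common box of level $\lambda$ differ by one of these. Call $k$
\emph{exceptional} for $j$ if it is the position of the first nonzero digit in
coordinate $j$ of one of these points. Fewer than $b^t$ positions are exceptional. So
among the windows $(l_j+iD,\,l_j+(i+1)D]$ with $0\le i<b^t$, there is one,
$(l_j',l_j'+D]$, that contains none.

Let $\lambda'<\kappa\le\lambda'+D\one$. A pair of points contributes to $\Gamma_\kappa$
only if it lies in a common box of level $\lambda$. For such a pair no factor in
\eqref{e:gain} is negative, because no $k_j$ is exceptional. The pairs with $i=i'$ then
give $\Gamma_\kappa\ge1$. Now apply Lemma~\ref{l:size}(b) to $\lambda'$, noting that
$\delta_{\lambda'}\ge c\delta_\lambda$.
\end{proof}

\section{Supporting Lemmas for Theorems \ref{th:mix} and \ref{th:fail}}\label{a:rest}
\begin{proof}[Proof of Lemma \ref{l:homog}]
Write $\zeta_\lambda=\sum_Q\zeta_{\lambda,Q}$, where $Q$ runs over the boxes that
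prescribe $l_j^0$ digits in each coordinate $j\in H$. The conditioning fixes a
bijection from these boxes to the products of cells of level $\lambda^0$. By (P), the
$\zeta_{\lambda,Q}$ are conditionally centered and uncorrelated.

Since $|\lambda^0|+N|L|\le m-t$, each $Q$ contains a point $\ba_Q$ of the net whose
first $N$ digits vanish in every coordinate of $L$. The points in $Q$ are the
translates by $\ba_Q$ of the points in the box at the origin. In the coordinates $L$,
this translation leaves unchanged all the digits on which $\zeta_\lambda$ depends. In a
coordinate $j\in H$, it shifts the digits after position $l_j^0$. Those digits receive a
fresh nested uniform scramble, so by \eqref{e:shift} the shift does not change their
joint law. Thus the conditional law of $\zeta_{\lambda,Q}$ depends only on the product
of cells to which $Q$ is sent. The sum of the conditional variances is then the same
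for every bijection.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:few}]
In case (i), say $H=\{s\}$. Every $\kappa\in K_k$ is at most
\[
\kappa^*=(k,2M,\dots,2M,m+sM-k).
\]
The members of $\D$ of level at most $\kappa^*$ are the linear relations among the
first $k_j^*$ rows of the matrices $C_j$. By the net property, these rows have rank at
least $m-t$. There are thus at most $b^{|\kappa^*|-m+t}\le C$ relations.

In case (ii), let $\xi\in\D$ have level $\kappa\in K_k$, and put
$\alpha_j=\lceil k_j/e_j\rceil$. By Definition~\ref{d:poly},
\[
\sum_q\xi_{jq}\rho_{j,q}=\frac{g_j}{p_j^{\alpha_j}},\qquad
g_j\in\F_b[z],\quad \deg g_j<\alpha_je_j .
\]
Since the rows of $C_1$ are independent and $\alpha_1$ is fixed, $g_1$ determines
$\xi_1$. Membership in $\D$ says that the coefficients of $z^{-1},\dots,z^{-m}$ vanish
in
\[
\sum_j\frac{g_j}{p_j^{\alpha_j}}=:\frac g{\prod_jp_j^{\alpha_j}} .
\]
Hence $\deg g<\sum_j\alpha_je_j-m\le sM+\sum_je_j$, which leaves $O(1)$ possibilities
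for the polynomial $g$. Also
\[
g_1\equiv g\prod_{j\ge2}p_j^{-\alpha_j}\pmod{p_1^{\alpha_1}} .
\]

It remains to bound the order of $p_j$ modulo $p_1^{\alpha_1}$. By coprimality,
$p_j^{\,v}\equiv1\pmod{p_1}$ for some $1\le v\le b^{e_1}$. Let $P$ be the least power
of $b$ with $P\ge\alpha_1$, so that $P\le bk$. Since $P$ is a power of the
characteristic, $p_j^{\,vP}-1=(p_j^{\,v}-1)^P$, which is divisible by
$p_1^{\alpha_1}$. Each of the $s-1$ factors $p_j^{-\alpha_j}$ therefore takes at most
$Ck$ values modulo $p_1^{\alpha_1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:align}]
Let $\beta\in(0,1]$ be a common H\"older exponent of the $\nabla^uf$. Write
$\partial_q$ for differentiation in component $q$ of $x_1$. As in
Lemma~\ref{l:size}(a), $F(x_1)$ is an average of functions
$\sum_qv_q\partial_qf(y,\cdot)$ with $\|v\|\le C$ and $\|y-x_1\|\le Cb^{-k/d_1}$. In
particular $\|F(x_1)\|_*\le CA$.

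Choose a $k^{-s/\beta}$-dense set of at most $Ck^{sd_1/\beta}$ points $y$ in the convex
hull of $\X^{(1)}$. Let $\mathcal V$ be the span of the functions
$\partial_qf(y,\cdot)$ at these points. By H\"older continuity, for large $k$ every
$F(x_1)$ lies within $CAk^{-s}$ of $\mathcal V$ in the seminorm $\|\cdot\|_*$. For
large $k$, the orthogonal projection of $F$ on $\mathcal V$ thus has mean square at
least $k^{-s}/2$. So some member $e$ of an orthonormal basis of $\mathcal V$, modulo
null vectors, gives a real function $\varphi=\langle F,e\rangle_*$ with
$\int\varphi^2\ge ck^{-s-sd_1/\beta}$. As $|\varphi|\le CA$,
\begin{equation}\label{e:phi}
\int|\varphi|\ge cA^{-1}k^{-s-sd_1/\beta}.
\end{equation}

We have $\varphi=\Delta_{1,k}\varphi$, so \eqref{e:coef} applies to $\varphi$. Fix the
permutations of depth less than $k$ arbitrarily. Entry $k$ of $\xi_1$ is nonzero, so for
each $I$ the vector $(\operatorname{Re}\chi_{\xi_1}(I,y))_y$ is a rearrangement of
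$(\operatorname{Re}\psi(y))_y$. That vector is nonzero and sums to zero. Under a
uniform $\pi_{1,I}$, the real part of the inner sum in \eqref{e:coef} therefore has mean
zero and variance at least $c\sum_y\varphi_{I,y}^2$. There are only $b!$ equally likely
permutations, so one of them makes it at least $c\sum_y|\varphi_{I,y}|$. Choosing such
a permutation for every $I$ gives
\[
\|\hat F(\xi_1)\|_*\ge\operatorname{Re}\hat\varphi(\xi_1)\ge c\int|\varphi| .
\]
By \eqref{e:phi}, the lemma holds with $A'=s+sd_1/\beta+1$.
\end{proof}

\end{document}
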